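# The price of obliviousness: round lower bounds for query-driven PAC-learning from clause tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-driven learning finds the premises of a proof by testing subgoals against partial examples. Juba's general method requires a proof search that is oblivious to its knowledge base, and his algorithm for treelike resolution departs from this requirement. We determine how large the departure must be. Fix $s\ge2$, and consider learners that access the examples only by asking which clauses they support. We show that finding a space-$s$ treelike resolution proof over $N$ atoms in $k$ rounds takes $\exp(\Omega(N/k^{1/(s-1)}))$ such tests, for $k$ up to a small constant times $(N/\log N)^{s-1}$. The exponent is tight up to a factor $O(\log(k+1))$. Consequently, every oblivious backward search for this fragment takes time $2^{\Omega(N)}$. With polynomially many tests, $\Omega((N/\log N)^{s-1})$ rounds are needed, although the proof has depth at most $N$. The bounds are unconditional, and the round bounds hold for randomized learners on sufficiently large samples of polynomial size.

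## 1 Introduction

A system that learns its knowledge from data need not learn all of it before it starts to reason. Valiant's PAC-Semantics [2000] gives a meaning to proofs from rules that are only usually true. Khardon and Roth [1997] and Juba [2013] showed that queries can be answered directly from examples, without writing any rules down. Juba [2019] then showed how to recover the rules that a given query needs. One searches for a proof, tests each new subgoal against the examples, and adopts it as a premise if it passes. Ge and Juba [2026] recently extended this approach to lifted resolution.

Juba's general theorem applies to searches that are *oblivious*: additional knowledge may cut the search short, but may not steer it. For treelike resolution he instead analyzes a variant of DPLL that is not oblivious, and he treats the difference as a minor one. This leaves open whether a different search would bring resolution under the general theorem. Failing that, one might hope to choose the subgoals in a few large batches, since each batch can be tested in one pass over the data.

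In this work we show that neither is possible. We consider learners that see the examples only through tests of clauses, as Juba's resolution algorithm does, and we place no limit on their computation. For a fixed space bound $s\ge 2$, $N$ atoms, and $1\le k\le c_s(N/\log N)^{s-1}$, the number $Q$ of tests needed to find a proof in $k$ rounds satisfies

$$\Omega\!\left(\frac{N}{k^{1/(s-1)}}\right)\;\le\;\log Q\;\le\;O\!\left(\frac{N\log (k+1)}{k^{1/(s-1)}}\right).$$

An oblivious search amounts to a single round, so it needs exponential time even for $s=2$, which is unit propagation. At the other end, polynomially many tests require $\Omega((N/\log N)^{s-1})$ rounds, while $N^{s-1}$ rounds suffice. A normal space-$s$ proof has only $O(N^{s-1})$ premises, so in the worst case the learner spends nearly one round per premise.

The lower bound holds for both credulous and skeptical learning, provided the sample is larger than a polynomial in $N$ whose degree depends on $s$. It also holds if the learner may return a proof of any larger constant space, at the cost of a larger degree. With samples of subexponential size, a slightly weaker bound holds for learners that may return any treelike proof of small subexponential size. It does not apply to learners that read individual examples.

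Lower bounds on rounds are known for parallel search [Karp et al., 1988], exact learning [Bshouty, 1997], property testing [Canonne and Gur, 2017] and convex optimization [Balkanski and Singer, 2018]. Daniely and Feldman [2019] showed that decision lists cannot be learned efficiently by non-adaptive statistical queries. We borrow a standard idea from this literature, which is to hide each block of secret bits behind the previous one. If every block has its own atoms, however, this cannot force more than $N$ rounds. We therefore nest the construction and let all subproofs at one depth reuse the same atoms. The main difficulty is that the subproofs then interfere, which could leak a secret early or create a different proof. We control the interference with a design in the style of Nisan and Wigderson [1994]. We also use Angluin's [1988] device of hiding a term among paired variables, and the Delayer argument of Pudlák and Impagliazzo [2000].

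The closest result that we know of is due to Berkholz [2014], who showed that enforcing $j$-consistency on $n$ variables can take $\Omega(n^{j-1})$ nested propagation steps. That bound, like the supercritical tradeoffs of de Rezende et al. [2024] and Göös et al. [2024], concerns the depth of *derivations* with limited resources. Our instances have small proofs of depth at most $N$. What takes far more than $N$ steps, for $s\geq 3$, is *finding* one by clause tests.

## 2 Problem formulation

We first recall how premises are tested against partial examples. We then define a model that measures how adaptively the tests are chosen.

### 2.1 Learning premises in PAC-Semantics

A *scene* is a truth assignment to $N$ atoms. A *mask* $M$ maps each scene to a partial assignment that agrees with it. The examples are drawn independently from $M(D)$, for a distribution $D$ on scenes. A formula is *$(1-\epsilon)$-valid* if it is true with probability at least $1-\epsilon$ under $D$, and *perfectly valid* if this holds with $\epsilon=0$.

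A clause is *witnessed true* on an example if one of its literals is revealed to be true. It is *witnessed false* if all of its literals are revealed to be false, and a CNF is witnessed false if one of its clauses is. A mask is *$0$-concealing* for a class of formulas if each of them is witnessed false whenever it is false. This is the most favorable case of bounded concealment [Michael, 2010].

**Definition 1 (Supported clause).** Fix a sample.

- Under the *skeptical* test, every clause is *admissible*. A clause is *supported* if it is witnessed true on every example.
- Under the *credulous* test, a set $V$ of atoms is given, and the admissible clauses are the disjunctions of negated atoms from $V$. An admissible clause is *supported* if it is witnessed false on no example.

Juba's general theorem allows such a restriction on the premises. Some restriction is needed in the credulous case, since a perfectly valid query is never witnessed false and could otherwise serve as its own proof. Under both tests, an admissible weakening of a supported clause is supported.

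We use treelike resolution with the cut and weakening rules. The *rank* of a binary tree is $0$ for a leaf. For a tree whose subtrees have ranks $r_1$ and $r_2$, it is $\max(r_1,r_2)$ if they differ and $r_1+1$ otherwise. A treelike proof has *space $s$* if its tree of cuts has rank at most $s-1$.

A *refutation* of a partial assignment $\sigma$ from a set of clauses $\Gamma$ is a decision tree that never queries an atom that is already assigned. Each leaf must be labeled by a clause of $\Gamma$ that is falsified by $\sigma$ together with the path to that leaf. We use the following standard facts.

**Proposition 2** [Ehrenfeucht and Haussler, 1989; Kullmann, 1999; Esteban and Torán, 2001]. *A non-tautological clause $C$ has a space-$(r+1)$ treelike proof from $\Gamma$ if and only if the partial assignment that falsifies exactly the literals of $C$ has a refutation from $\Gamma$ of rank at most $r$. The refutation can be computed from the proof, uses only premises of the proof, and has at most $(N+1)^r$ leaves.*

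### 2.2 A model of adaptive premise search

**Definition 3 ($k$-round learner).** A *$k$-round learner* is given a CNF knowledge base $KB$ and a query clause, but does not see the sample. In each of $k$ rounds it submits a list of clauses and is told which of them are supported. It then returns a proof or fails. It may be randomized, and its computation is unrestricted. It *makes at most $Q$ tests* if it submits at most $Q$ clauses in total, whatever answers it receives.

**Example 4.** Algorithm 3 of Juba [2019] looks at the sample only to decide whether its current clause passes the test. Its recursive calls discard examples on which the clause is already witnessed true, but this changes no answer. It is thus a learner in our sense, with one test per round, and it makes polynomially many tests when $s$ is fixed.

We also recall the notion of obliviousness. In the *search problem* for a fragment, one must return a proof of the query from the knowledge base if the fragment contains one, and must fail if the query is not entailed. A backward search algorithm grows a graph of subgoals, and a procedure TEST extracts a proof from this graph and the knowledge base. Juba calls the algorithm *oblivious* if it meets two conditions.

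- **(O1)** The output of TEST does not change if we add formulas to the knowledge base that label no subgoal of the graph.
- **(O2)** Adding hypotheses to the knowledge base changes the run only by skipping the exploration of vertices that have become successful. In particular, it generates no new subgoal.

## 3 Round lower bounds for query-driven learning

In our main theorem, $r$ is the rank of a proof that is promised to exist, and $R$ is the rank that the learner is allowed to use.

**Theorem 5.** *Let $1\le r\le R$, $k\ge1$ and $N\ge2$ be integers, and suppose that*

$$\Lambda:=\frac{N}{rR^r\,k^{1/r}}\;\ge\;15000\,rR^r\ln N .$$

*For either test of Definition 1, there are a knowledge base $KB$ of at most $N$ clauses of width three, a query atom $q$, a mask $M$, and a family of distributions $D_\kappa$, all over $N$ atoms, with the following properties.*

1. *Each $D_\kappa$ is uniform on at most $N^{3R^r}$ scenes and makes $KB$ perfectly valid. The query has a space-$(r+1)$ treelike proof from $KB$ and perfectly valid clauses that are supported on every sample from $M(D_\kappa)$. For the credulous test, $M$ is $0$-concealing for all CNFs of admissible clauses.*
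2. *Let $m\ge N^{4R^r}$, and take any $k$-round learner that makes at most $e^{\Lambda/3200}$ tests. For some $\kappa$, on $m$ examples from $M(D_\kappa)$, the learner returns a space-$(R+1)$ treelike proof of $q$ from $KB$ and supported clauses with probability at most $1/50$.*

We remark that insisting on supported premises loses nothing when $\epsilon$ is small. Take $\epsilon=N^{-4R^r}$, so that any sample of at least $1/\epsilon$ examples is large enough. Every scene in the support has probability greater than $\epsilon$. In the credulous case, an admissible $(1-\epsilon)$-valid premise is therefore supported. In the skeptical case, so is a premise that is witnessed true with probability $1-\epsilon$.

**Corollary 6.** *Fix $s\ge2$. Consider a learner that succeeds with probability at least $1/2$ whenever there is a space-$s$ treelike proof from $KB$ and clauses that are supported on every sample.*

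1. *Fix $s'\ge s$. If the learner returns space-$s'$ proofs and makes at most $Q$ tests, where $Q\geq N$, then it needs $\Omega((N/\log Q)^{s-1})$ rounds on samples of a suitable polynomial size.*
2. *For every $\gamma\in(0,1)$ there is a $\gamma'>0$ such that the following holds for large $N$. If the learner makes at most $2^{N^{\gamma'}}$ tests and returns treelike proofs with at most $2^{N^{\gamma'}}$ leaves, then it needs more than $N^{s-1-\gamma}$ rounds on samples of size $\lceil 2^{N^\gamma}\rceil$.*

**Proof.** Let $r=s-1$. For part 1, take $R=s'-1$. Theorem 5 forces $\Lambda=O(\log Q)$, which is the claim.

For part 2, take $\gamma'=\gamma/(3r^2)$, $R=\lceil N^{\gamma'}\rceil$ and $k=\lfloor N^{r-\gamma}\rfloor$. Then $R^r=O(N^{\gamma/(3r)})$ and $\Lambda=\Omega(N^{2\gamma/(3r)})$, so the theorem applies. A tree with at most $2^R$ leaves has rank at most $R$. ∎

The next three subsections prove Theorem 5. Throughout them, we set

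$$J=\lfloor k^{1/r}\rfloor+1,\qquad g=12R^r,\qquad L=\left\lfloor\frac{N-1}{4rJg}\right\rfloor .$$

Since $J\le2k^{1/r}$, the hypothesis of the theorem gives

$$J^r\ge k+1,\qquad L\ge\Lambda/100\ge150\,rR^r\ln N,\qquad N\ge 10^4. \tag{1}$$

### 3.1 Nested stages on shared atoms

A *cell* is a tuple $(\ell,j,i,x)\in[r]\times[J]\times[L]\times[g]$. We call $\ell$ its *level* and $j$ its *index*. Each cell contains two *tokens*, which inherit its level and index. For each token $z$ we have two atoms $a_z$ and $b_z$. Together with $q$, this makes $4rJLg+1\le N$ atoms, and any remaining atoms are dummies. The knowledge base is

$$KB=\bigwedge_z\,(q\vee a_z\vee b_z).$$

We arrange sequences of tokens into a tree of *nodes*, whose root is the empty sequence. Nodes of length $r$ are leaves. Each inner node $\alpha$, of length $\ell<r$, is given a word $w_\alpha\in[g]^L$. It has $J$ *stages*, where stage $(\alpha,j)$ consists of the $L$ cells

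$$(\ell+1,\,j,\,i,\,w_\alpha(i)),\qquad i\in[L].$$

We say that $\alpha$ *owns* the cells of its stages. Its children are the sequences $\alpha z$, for the tokens $z$ in these cells. Many nodes own the same cell, and the next lemma limits the overlap.

**Lemma 7.** *The words can be chosen so that the following hold for every stage $(\alpha,j)$.*

- **(D1)** *Every node other than $\alpha$ owns at most $2L/g$ cells of the stage.*
- **(D2)** *Every cell is owned by at most $4L/g$ of the $2L$ children of $\alpha$ in the stage.*

**Proof.** A node is determined by listing, for each of its tokens, the coordinates $j$ and $i$ and which token of the cell it is. These lists do not depend on the words, so we may give each inner node an independent uniform word.

The count in (D1) is at most the number of agreements between two words, which is binomial with mean $L/g$. The count in (D2) is either zero or binomial with mean $2L/g$. By the Chernoff bound and (1), each count exceeds its limit with probability at most $e^{-L/(3g)}\le N^{-4r}$. There are at most $N^{r-1}$ inner nodes, and hence at most $N^{2r}$ conditions of each kind. A union bound completes the proof. ∎

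We fix such words and make them public. The *secret* $\kappa$ specifies, for every inner node and every cell that it owns, which of the two corresponding children is *real*. The other child is a *decoy*. The root counts as real. A token $z$ in a stage of $\alpha$ is a *real token of that stage* if $\alpha z$ is real. Note that decoy nodes have real children too.

The *prerequisites* of a node $z_1\cdots z_\ell$ are the stages $(z_1\cdots z_{h-1},\,j)$ such that $h\le\ell$ and $j$ is less than the index of $z_h$.

**Example 8.** Suppose that $r=1$. For each real token $z$ of stage $j$, there will be a premise saying that $a_z$ is false if $b_y$ holds for all real tokens $y$ of the earlier stages. Assuming $\neg q$, the knowledge base then yields $b_z$. Unit propagation thus works through the stages, and one last premise gives a contradiction.

To learn about stage $j+1$, a test will have to name a token in every cell of stage $j$. If it names many decoys, it will be supported for an uninformative reason. For $r>1$, each derivation of $\neg a_z$ becomes a subproof of the same form one level down. The subproof of a decoy lacks only its last premise, so it takes just as long to examine.

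We describe a scene by a pair $(A,B)$ of sets of tokens, which list the true $a$-atoms and the true $b$-atoms. We use the following terms.

- A node is *within* $A$ if all of its tokens are in $A$.
- $B$ *fills* a stage if every cell of the stage contains a token of $B$.
- A node is *reached* if it is within $A$ and $B$ fills its prerequisites.
- Stage $(\alpha,j)$ is *cleared* if $\alpha$ is reached and $B$ fills $(\alpha,1),\dots,(\alpha,j)$.
- A node is *complete* if it is reached and $B$ fills all of its stages. In particular, a reached leaf is complete.

Now let $\alpha$ be a node within $A$. A cell $c$ owned by $\alpha$ is *noisy* if

- **(N1)** another node within $A$ owns $c$, or
- **(N2)** for some token $z$ of $c$, the child $\alpha z$ owns a cell that contains a token of $A$.

Otherwise $c$ is *quiet*. None of these notions depends on $\kappa$.

**Definition 9 (Good pair).** An *error* of $(A,B)$ is a token $z\in B$ that lies in a quiet cell of a cleared stage $(\alpha,j)$ and for which $\alpha z$ is a decoy. The pair is *good* if $|A|\le R$, no real node is complete, and there are at most $R$ errors.

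A good pair remains good when $B$ shrinks, and $(\emptyset,\emptyset)$ is good.

**Lemma 10.** *If $|A|\le R$, then every stage of a node within $A$ has at least $L/2$ quiet cells.*

**Proof.** At most $R^r$ nodes of any given length are within $A$. By (D1), rule (N1) therefore applies to at most $2R^rL/g$ cells of the stage. By (D2), each token of $A$ makes rule (N2) apply to at most $4L/g$ cells. The total is at most $6R^rL/g=L/2$. ∎

### 3.2 The examples and a proof of the query

Let $X_\kappa$ be the set of good pairs $(A,B)$ in which $B$ is maximal for the given $A$. The scene of such a pair makes $a_z$ true exactly for $z\in A$ and $b_z$ true exactly for $z\in B$. It makes $q$ true and the dummies false. Let $D_\kappa$ be uniform on these scenes. Since $q$ is always true, $KB$ is perfectly valid.

Let $V$ be the set of all atoms $a_z$ and $b_z$. For the skeptical test, $M$ reveals exactly the false atoms of $V$. For the credulous test, it reveals exactly the true atoms of $V$. In the latter case a false admissible clause is always witnessed false, so $M$ is $0$-concealing for CNFs of such clauses.

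**Lemma 11.** $|X_\kappa|\le N^{3R^r}$.

**Proof.** Let $(A,B)\in X_\kappa$, and let $E$ be its set of errors. For each inner node $\alpha$ within $A$ that has an unfilled stage, choose a cell $c_\alpha$ in its first unfilled stage that contains no token of $B$. The set $A$ and the cells $c_\alpha$ determine which stages are cleared and which nodes are complete.

Let $B'$ consist of all tokens except

- the tokens of the cells $c_\alpha$, and
- the tokens $z\notin E$ that lie in a quiet cell of a cleared stage $(\alpha,j)$ and for which $\alpha z$ is a decoy.

Then $B\subseteq B'$, and the cells $c_\alpha$ contain no token of $B'$. So each node within $A$ has the same first unfilled stage, if any, under $B'$ as under $B$. Hence $(A,B')$ has the same cleared stages and complete nodes as $(A,B)$, and its errors lie in $E$. It is therefore good, and $B=B'$ by maximality.

Thus $A$, $E$ and the cells $c_\alpha$ determine the pair. There are at most $N^R$ choices for each of $A$ and $E$. At most $rR^{r-1}\le R^r$ inner nodes are within $A$, and each has at most $N$ options, counting the option of having no $c_\alpha$. The total is at most $N^{2R+R^r}\le N^{3R^r}$. ∎

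For a clause $C$, put $A(C)=\{z:\neg a_z\in C\}$ and $B(C)=\{z:\neg b_z\in C\}$. Call $C$ *blocked* if $(A,B(C))$ is good for some $A\supseteq A(C)$.

Under either test, the example obtained from $(A,B)$ makes an admissible clause $C$ fail exactly when $A(C)\subseteq A$ and $B(C)\subseteq B$. Every good pair extends to a member of $X_\kappa$ by enlarging $B$, and goodness survives shrinking $B$. We conclude the following.

> $(\ast)$ An admissible clause that is not blocked is perfectly valid and is supported on every sample. If the sample contains the example of every pair in $X_\kappa$, then no blocked clause is supported.

**Lemma 12.** *The query has a space-$(r+1)$ treelike proof from $KB$ and admissible clauses that are not blocked.*

**Proof.** For a real node $\alpha$, let $C_\alpha$ be the clause with two kinds of literals. It contains $\neg a_z$ for each token $z$ of $\alpha$. It contains $\neg b_y$ for each real token $y$ of a prerequisite or a stage of $\alpha$. For every $A\supseteq A(C_\alpha)$, the node $\alpha$ is complete in $(A,B(C_\alpha))$. So $C_\alpha$ is not blocked.

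Let $\alpha$ be a real node of length $\ell$. Suppose that $\sigma$ sets $q=0$, sets $a_z=1$ for the tokens of $\alpha$, sets $b_y=1$ for the real tokens of its prerequisites, and assigns no atom of level greater than $\ell$. We show by downward induction on $\ell$ that $\sigma$ has a refutation of rank at most $r-\ell$.

If $\alpha$ is a leaf, then $\sigma$ falsifies $C_\alpha$. Otherwise, go through the real tokens $z$ of the stages of $\alpha$ in order of index, and query $a_z$ for each.

- If $a_z=1$, attach the refutation for $\alpha z$. The induction hypothesis applies, because the real tokens of all earlier stages already have $b=1$.
- If $a_z=0$, query $b_z$. The answer $0$ falsifies $q\vee a_z\vee b_z$. On the answer $1$, continue with the next token.

At the end of this path $C_\alpha$ is falsified. Every subtree that leaves the path has rank at most $r-\ell-1$, so the whole tree has rank at most $r-\ell$. The lemma follows from the case of the root and Proposition 2. ∎

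This proves part 1 of Theorem 5. No atom is queried twice on a path, so the proof has at most $N$ cuts on any path.

### 3.3 Each round advances by one stage

We now order the stages in time. The *address* of stage $(z_1\cdots z_\ell,\,j)$ is $(j_1,\dots,j_\ell,j)$, where $j_h$ is the index of $z_h$. The addresses are the non-root vertices of a complete $J$-ary tree of depth $r$. Number them $1,\dots,T$ in post-order, so that siblings come in increasing order and each address comes after its extensions. By (1),

$$T=J+J^2+\dots+J^r\ge k+1 .$$

The *time* of a stage is the number of its address. The last stage of the root has time $T$.

Choose $\kappa$ uniformly at random. Write $\kappa_{\le t}$ for the choices that it makes in stages of time at most $t$. Call a clause $C$ *$t$-lucky* if there is a set $A\supseteq A(C)$ with $|A|\le R$ such that $(A,B(C))$ clears a stage of time at least $t$ and has at most $R$ errors.

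**Lemma 13.** *For a fixed clause $C$ and any value of $\kappa_{\le t-1}$, the conditional probability that $C$ is $t$-lucky is at most $N^Re^{-L/16}$.*

**Proof.** There are at most $N^R$ choices of $A$. Fix one for which a stage of time at least $t$ is cleared, and fix such a stage. By Lemma 10 it has $h\ge L/2$ quiet cells, and each of them contains a token of $B(C)$. Pick one such token from each quiet cell.

These choices do not involve $\kappa$, so the picked tokens are errors independently with probability $1/2$. By (1), $R\le L/8\le h/4$. Hoeffding's inequality bounds the probability of at most $R$ errors by $e^{-h/8}\le e^{-L/16}$. ∎

**Lemma 14.** *For each $t\le T$ there is a predicate $P_t(C)$, depending only on $C$ and $\kappa_{\le t}$, with the following property. If $C$ is not $t$-lucky, then $P_t(C)$ holds if and only if $C$ is blocked.*

**Proof.** Let $P_t(C)$ say that, for some $A\supseteq A(C)$, the pair $(A,B(C))$ is good and clears no stage of time at least $t$. This implies that $C$ is blocked. If $C$ is blocked but $P_t(C)$ fails, then some good pair $(A,B(C))$ clears such a stage, so $C$ is $t$-lucky.

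It remains to show that $\kappa_{\le t}$ determines whether a pair is good, provided that the pair clears no stage of time at least $t$. Its errors lie in cleared stages, so they are determined. The root is not complete, because its last stage has time $T\geq t$.

Let $\alpha=z_1\cdots z_\ell$ be any other complete node, with indices $j_1,\dots,j_\ell$. Whether $\alpha$ is real is decided in the stage with address $u=(j_1,\dots,j_\ell)$. We claim that $u$ has number at most $t$. This is clear if $u$ is the first address. Otherwise, consider the address just before $u$.

- If $\ell<r$, it is $(j_1,\dots,j_\ell,J)$. This is the address of $(\alpha,J)$, which is cleared because $\alpha$ is complete.
- If $\ell=r$, it is $(j_1,\dots,j_{h-1},j_h-1)$, where $h$ is the last position with $j_h>1$. This is the address of $(z_1\cdots z_{h-1},\,j_h-1)$, which is cleared because $\alpha$ is reached.

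In both cases the address before $u$ has number at most $t-1$, which proves the claim. ∎

The next lemma shows that the learner cannot avoid the last stage by choosing a different proof.

**Lemma 15.** *Fix $\kappa$. Every refutation of the assignment $q=0$ of rank at most $R$ has a leaf whose label is not in $KB$ and is either blocked or $T$-lucky.*

**Proof.** Call a set $A$ *safe* if no real node other than the root is within $A$. For safe $A$, let $F(A)$ be the set of tokens $z$ such that $A\cup\{z\}$ is not safe. Then $F(A)$ is disjoint from $A$.

We walk down the refutation, maintaining a safe set $A$ and a set $E$ disjoint from $A$. Both start empty. They define a partial assignment $\sigma$ as follows:

- $q$ and the dummies are $0$;
- $(a_z,b_z)=(1,0)$ for $z\in A$;
- $(a_z,b_z)=(0,1)$ for $z\in F(A)\cup E$.

If the tree queries an atom assigned by $\sigma$, we follow its value. Otherwise the atom belongs to a token $z\notin A\cup F(A)\cup E$, and we may add $z$ either to $E$ or to $A$. In the second case $A$ stays safe and $F(A)$ can only grow. So both options extend $\sigma$, and they give opposite values to the queried atom. We take an option that leads to a subtree of smaller rank. Rank never increases along the walk, so we arrive at a leaf with $|A|+|E|\le R$.

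The label $C$ of this leaf is falsified by $\sigma$. It is not in $KB$, since $\sigma$ never sets both $a_z$ and $b_z$ to $0$. Moreover $A(C)\subseteq A$ and $B(C)\subseteq F(A)\cup E$.

We claim that no token $z\in F(A)$ is an error of $(A,B(C))$. Suppose that $z$ lies in a quiet cell $c$ of a node $\alpha$ within $A$, and that $\alpha z$ is a decoy. Since $z\in F(A)$ and $A$ is safe, some real node within $A\cup\{z\}$ contains $z$. Write this node as $\beta z\beta'$. Then $\beta$ is within $A$ and owns $c$, so $\beta=\alpha$ because (N1) does not apply. Since $\alpha z$ is a decoy, $\beta'$ is nonempty. Its first token is in $A$ and lies in a cell owned by $\alpha z$. Hence (N2) applies to $c$, a contradiction.

So $(A,B(C))$ has at most $|E|\le R$ errors. Since $A$ is safe, the only real node that can be complete is the root. If the root is not complete, then the pair is good and $C$ is blocked. If it is complete, then its last stage is cleared and $C$ is $T$-lucky. ∎

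**Proof of Theorem 5, part 2.** By Lemma 11, the sample misses some pair of $X_\kappa$ with probability at most $N^{3R^r}\exp(-N^{R^r})\le1/100$. When it misses none, $(\ast)$ shows that a clause is supported exactly when it is admissible and not blocked. It therefore suffices to show that, given these answers and a uniform $\kappa$, the learner succeeds with probability at most $1/100$.

Fix the learner's random choices. Consider a simulated run in which round $t$ is answered using $P_t(C)$ in place of "$C$ is blocked." For $t\le k$, let $\mathcal C_t$ be the set of clauses submitted in round $t$ of this run. If the run returns a space-$(R+1)$ treelike proof of $q$, let $\mathcal C_{k+1}$ be the set of leaf labels of the refutation given by Proposition 2. Otherwise let $\mathcal C_{k+1}$ be empty.

By induction, $\mathcal C_t$ depends only on $\kappa_{\le t-1}$. By Lemma 13 and (1), the probability that some $\mathcal C_t$ contains a $t$-lucky clause is at most

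$$\bigl(e^{\Lambda/3200}+(N+1)^R\bigr)N^Re^{-L/16}\;\le\;N^Re^{-L/32}+N^{3R}e^{-L/16}\;\le\;N^{-3}+N^{-6}\;\le\;\frac1{100}.$$

Suppose that no $\mathcal C_t$ contains a $t$-lucky clause. By Lemma 14, the real run then coincides with the simulated one. Since $k+1\le T$, no clause of $\mathcal C_{k+1}$ is $T$-lucky. So if the learner returns a space-$(R+1)$ proof of $q$, Lemma 15 shows that it has a premise outside $KB$ that is blocked. This premise is not supported, and the learner does not succeed.

Averaging over the learner's random choices and over $\kappa$ completes the proof. ∎

### 3.4 Application: oblivious backward search

We can now show that Juba's general theorem cannot give an efficient learner for treelike resolution, whichever search it is applied to.

**Corollary 16.** *Fix $s\ge2$. Every oblivious backward search algorithm for the search problem for space-$s$ treelike resolution generates $2^{\Omega(N)}$ subgoals on some input consisting of a query atom and at most $N$ clauses of width three. This holds even if obliviousness is required only for added hypotheses that are negative clauses.*

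**Proof.** Take $KB$ and $q$ from Theorem 5, with $r=R=s-1$, $k=1$ and the credulous test. Since $KB$ does not entail $q$, the algorithm halts and fails on this input. Let $U$ be the set of formulas that label its subgoals.

Take any sample from any $M(D_\kappa)$, and let $H$ be the set of supported clauses. By part 1 of the theorem, the algorithm returns a space-$s$ proof on input $KB\cup H$. By (O2), every subgoal of this run lies in $U$. By (O1), TEST returns the same proof when it is given only $KB\cup(H\cap U)$. Hence $q$ has a space-$s$ proof from $KB\cup(H\cap U)$.

Now consider the one-round learner that tests the clauses of $U$ and then searches exhaustively for such a proof. It always succeeds, so part 2 of the theorem gives $|U|>e^{\Lambda/3200}=2^{\Omega(N)}$. ∎

There are only $3^N$ non-tautological clauses. Up to the constant in the exponent, an oblivious search is thus no better than listing all of them in advance.

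### 3.5 A nearly matching learner

For the upper bound, we run the search of Ehrenfeucht and Haussler [1989] and Kullmann [1999] with lookahead at every level of its recursion.

**Theorem 17.** *Let $r,k\ge1$. For either test there is a deterministic $k$-round learner that finds a space-$(r+1)$ treelike proof of the query whenever one exists from $KB$ and supported clauses. It makes at most*

$$\exp\!\Big(2\big(1+N/k^{1/r}\big)(\ln k+2r)\Big)$$

*tests.*

**Proof.** Let $p=\lfloor k^{1/r}\rfloor$ and $d=\lceil N/p\rceil$. Call $\sigma$ *$h$-refutable* if it has a refutation of rank at most $h$ from $KB$ and supported clauses. Restricting a tree does not increase its rank, so every extension of an $h$-refutable assignment is $h$-refutable. We give a procedure $\mathrm{Solve}(\sigma,h)$ that finds such a refutation, if one exists, in $p^h$ rounds.

For $h=0$, check whether $\sigma$ falsifies a clause of $KB$, and test the largest admissible clause that $\sigma$ falsifies. This suffices because support is preserved by admissible weakening.

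For $h\ge1$, proceed in at most $p$ phases. At the start of a phase, call $\mathrm{Solve}(\sigma',h-1)$ in parallel for every extension $\sigma'$ of the current $\sigma$ by at most $d$ literals. The results let us carry out the following steps, with no further tests, until $\sigma$ has gained $d$ literals. They also let us repeat step 1 on the resulting assignment.

1. If $\sigma$ is $(h-1)$-refutable, finish with that refutation.
2. Otherwise find an unassigned literal $\lambda$ such that $\sigma\cup\{\lambda\}$ is $(h-1)$-refutable. Attach that refutation and replace $\sigma$ by $\sigma\cup\{\neg\lambda\}$. If there is no such literal, fail.

Suppose that the initial assignment is $h$-refutable. Then so is the current one. If it is not $(h-1)$-refutable, one subtree at the root of its refutation has rank at most $h-1$, so step 2 finds a literal. Since $pd\ge N$, the procedure finishes within $p$ phases. The tree that it builds is a path with subtrees of rank at most $h-1$ attached, so it has rank at most $h$.

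Each phase makes at most $(2eN/d)^d\le(2ep)^d$ calls. Hence $\mathrm{Solve}(\cdot,r)$ uses at most $p^r\le k$ rounds and at most $(p(2ep)^d)^r$ tests. The stated bound follows from $d\le1+2N/k^{1/r}$ and $r\ln(2ep)\le\ln k+2r$. Finally, we start from the assignment that falsifies the query and apply Proposition 2. ∎

For fixed $s=r+1$, Theorems 5 and 17 give the two-sided bound stated in the introduction. Taking $k=N^{s-1}$ in Theorem 17 gives polynomially many tests, so the first part of Corollary 6 is tight for polynomial $Q$ up to a factor $O(\log^{s-1}N)$.

## 4 Directions for future work

The most immediate question is whether the factor $\log(k+1)$ between our two exponents can be removed. For polynomially many tests, this asks where the number of rounds lies between $(N/\log N)^{s-1}$ and $N^{s-1}$.

A second direction concerns the size of the sample. Our argument needs every scene of the support to appear. This is natural when $\epsilon$ is a small inverse polynomial, but it requires more examples than Juba's algorithm uses for constant $\epsilon$. We do not know whether the same number of rounds is needed on those smaller samples.

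Finally, one could give the learner more freedom. Lemma 15 relies on the output being treelike, and we do not know whether general resolution proofs can be found in substantially fewer rounds. Our bounds also do not cover learners that inspect individual examples or count the violations of a clause. It would be useful to know whether such access permits a search for treelike proofs that is efficient and has much smaller parallel depth.
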